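\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D}
\newcommand{\Risk}{\mathcal R}

\title{A short proof of the threshold rule\\
for risk-optimal label acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the allocation of a fixed query budget when the labeling oracle can
abstain. Setoudehtazangi and McLachlan showed that a design minimizes the
leading excess classification risk exactly when it thresholds its own query
value. We derive both directions from one exact identity, obtained by
multiplying out a product of three matrices. The proof uses no matrix
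derivatives, no convexity, and no optimality theorem. It covers the full
statement, including singular risk curvature and ties at the threshold. We also
shorten the proof of the accompanying two-stage oracle theorem and show that its
higher-moment assumption can be deleted. The identity is specific to
trace-inverse criteria.
\end{abstract}

\noindent\textbf{Keywords:} Active learning, Abstention, Bounded designs,
Equivalence theorem, Classification risk

\section{Introduction}
\label{sec:introduction}

An investigator who can afford to query only a fraction of a sample would like
to choose the most valuable units. The value of one query, however, depends on
the information supplied by all the others. Two questions follow: must an
optimal design select the units that it ranks highest, and is every design with
this property optimal?

The theory of bounded design measures answers such questions by equivalence
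theorems. Threshold characterizations go back to \citet{wynn1982} and
\citet{fedorov1989}, and \citet{sahm2001} allow an arbitrary bounding measure.
\citet{pronzato2006} expresses the threshold as a quantile of the directional
derivative of the criterion. Our description of these four papers follows
\citet[Section~2]{pronzato2021}. A version for finite data sets appears in
\citet{yang2026}.

Work on sensor placement reaches similar conclusions through convex analysis.
\citet{herzog2020} combine subdifferential calculus with a projection formula in
\(L^2\). For finitely many candidates, \citet{aarset2024} applies the first-order
optimality theorem for convex programs and then sorts the gradient.

In active learning, \citet{sm2026a} obtain a threshold rule for the leading
zero--one risk when all queries are answered and all designs have uniformly
nonsingular information. \citet{sm2026b} allow the oracle to abstain, and allow
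some designs to have singular information. Their main result, Theorem~5.2, is
the characterization considered here. Its proof differentiates the criterion
once to identify the query value and again to establish convexity. It then
exchanges query probability between sets on which the constraints have slack,
and places the threshold between an essential supremum and an essential infimum.

The contribution of this paper is a shorter proof of that theorem. We write the
difference between the criteria of two designs exactly as
\[
E\{(\text{difference of designs})\times(\text{query value}-\lambda)\}
+\text{a square}.
\]
Sufficiency holds because both terms are nonnegative. Necessity follows by
inserting one explicit family of designs into the same formula.

The tools are classical. The matrix identity is the resolvent expansion with its
second-order remainder, or equivalently the completion of a square familiar from
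the Gauss--Markov theorem. Avoiding calculus in equivalence theorems is also an
established aim, which \citet{pukelsheim1980} pursued through duality. The sign
argument and the randomized quantile rule come from the Neyman--Pearson lemma
\citep[Theorem~3.2.1]{lehmann2005}, and moving a short way toward that rule is a
step of the kind introduced by \citet{frank1956}. What we need from these ideas
is proved below.

Section~\ref{sec:model} fixes the model and the criterion.
Section~\ref{sec:optimal} states the identity and the threshold theorem and
compares the argument with earlier ones. Section~\ref{sec:adaptive} treats the
only other theorem of \citet{sm2026b}, which concerns two-stage acquisition.
Section~\ref{sec:discussion} discusses the scope of the results. Complete proofs
are collected in the Supplementary Material at the end.

\section{Statistical framework and classification-risk criterion}
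\label{sec:model}

We use the model of \citet{sm2026b}. A unit has features \(Y\in\mathcal Y\) and
class \(Z\), with joint density \(p_\theta(y)\tau_z(y;\theta)\). A \emph{design}
is a measurable function \(a:\mathcal Y\to[0,1]\). Given \((Y,Z)\), the unit is
queried (\(A=1\)) with probability \(a(Y)\). Given \((Y,Z)\) and a query, the
oracle reveals \(Z\) (\(R=1\)) with probability \(r(Y;\phi)\in(0,1)\), where
\(\phi=(\theta^\top,\eta^\top)^\top\). The record of the unit is
\(O=(Y,A,AR,ARZ)\).

All quantities are evaluated at the true parameter \(\phi_0\). We write \(P_a\)
for the law of \(O\) under design \(a\), and omit the argument \(Y\) inside
expectations. Put
\[
s_Y=\nabla_\phi\log p_\theta(Y),\qquad
s_Z=\nabla_\phi\log\tau_Z(Y;\theta),\qquad
q=\nabla_\phi\operatorname{logit}r(Y;\phi).
\]
The score is the same function of \(O\) for every design:
\begin{equation}
S(O)=s_Y+A(R-r)q+ARs_Z.
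\label{eq:score}
\end{equation}
The information matrix of a design is defined by
\begin{equation}
\I(a)=\I_Y+E(aK),
\label{eq:information}
\end{equation}
where
\[
\I_Y=E(s_Ys_Y^\top),\qquad
K(Y)=r\,E(s_Zs_Z^\top\mid Y)+r(1-r)qq^\top.
\]
As in the original model, this matrix is finite for every design. In other
words, \(\I_Y\) is finite and \(K\) is integrable.

Let \(\Risk(\theta)\in[0,1]\) be the error probability of the plug-in
classifier, and let \(\Risk^*=\Risk(\theta_0)\). The risk is assumed to satisfy
\begin{equation}
\Risk(\theta_0+x)-\Risk^*=\tfrac12x^\top H_Rx+o(\|x\|^2),
\qquad x\to0,
\label{eq:risk}
\end{equation}
with \(H_R\succeq0\). Let \(H\) be \(H_R\) bordered by zero rows and columns for
\(\eta\). The criterion and the query value are
\begin{equation}
\Phi(a)=\tr\{H\I(a)^{-1}\},\qquad
\psi_a(y)=\tr\{H\I(a)^{-1}K(y)\I(a)^{-1}\}.
\label{eq:criterion}
\end{equation}
The two summands of \(K\) give the label and response parts of \(\psi_a\), which
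we do not need to separate.

Fix a budget \(\rho\in(0,1)\). A design is \emph{feasible} if \(E(a)=\rho\) and
\(\I(a)\succ0\). It is \emph{optimal} if it minimizes \(\Phi\) among feasible
designs.

\section{Risk-optimal acquisition from an exact identity}
\label{sec:optimal}

This section uses only the definitions \eqref{eq:information} and
\eqref{eq:criterion}, the integrability of \(K\), and the positive
semidefiniteness of \(\I_Y\), \(K(y)\), and \(H\). Write \(\|\cdot\|_F\) for the
Frobenius norm.

\begin{proposition}
\label{prop:identity}
Let \(a\) and \(b\) be feasible, and put \(M=\I(a)\), \(N=\I(b)\), and
\(D=N-M\). For every \(\lambda\in\mathbb R\),
\begin{equation}
\Phi(b)-\Phi(a)
=E\{(a-b)(\psi_a-\lambda)\}
+\bigl\|N^{-1/2}DM^{-1}H^{1/2}\bigr\|_F^2.
\label{eq:identity}
\end{equation}
\end{proposition}

See Supplementary Section~\ref{supp:identity} for the calculation.

Formula~\eqref{eq:identity} is a matrix form of
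\((1+x)^{-1}-1=-x+x^2/(1+x)\). It yields both directions of Theorem~5.2 of
\citet{sm2026b}.

\begin{theorem}
\label{thm:threshold}
A feasible design \(a\) is optimal if and only if there is a
\(\lambda\in\mathbb R\) such that, almost surely,
\begin{equation}
\begin{cases}
\psi_a(Y)>\lambda&\Longrightarrow\quad a(Y)=1,\\
\psi_a(Y)<\lambda&\Longrightarrow\quad a(Y)=0,\\
0<a(Y)<1&\Longrightarrow\quad\psi_a(Y)=\lambda.
\end{cases}
\label{eq:threshold}
\end{equation}
For an optimal design, any \((1-\rho)\)-quantile of \(\psi_a(Y)\) may serve as
\(\lambda\).
\end{theorem}

Supplementary Section~\ref{supp:threshold} contains the proof.

The original statement also asks that the optimal design be interior to the
domain of positive-definite information. No such condition beyond feasibility is
needed. The matrices \(H\) and \(\I_Y\) may be singular, \(K\) may be unbounded,
and \(\psi_a(Y)\) may have atoms.

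\subsection{Relation to earlier proofs}

The earlier arguments in Table~\ref{tab:comparison} have four parts. They
establish or assume convexity, obtain a gradient, pass to a first-order
optimality condition, and convert that condition into a threshold. Where
convexity and differentiability are hypotheses, they must still be verified for
\(\Phi\) before the result can be applied. Proposition~\ref{prop:identity}
replaces the first three parts by one matrix multiplication and a bound on the
resulting square. For the fourth part, the quantile formulation of
\citet{pronzato2006} is the closest to ours.

\begin{table}[htbp]
\centering
\caption{Ingredients of threshold characterizations.}
\label{tab:comparison}
\small
\begin{tabularx}{\textwidth}{@{}*{3}{>{\raggedright\arraybackslash}X}@{}}
\toprule
Argument & Analysis of the criterion & Source of the threshold\\
\midrule
\citet{sm2026b}, Theorem~5.2
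& First and second matrix derivatives; convexity; tangent inequality
& Exchanges on sets with slack; essential extrema\\
\addlinespace
\citet{pronzato2021}, Section~2.2, after \citet{pronzato2006}
& Concavity and gradient assumed; first-order optimality condition
& Quantile rule maximizing the directional derivative\\
\addlinespace
\citet{herzog2020}, Theorem~2.2 and Corollary~2.3
& Convexity and gradient quoted; subdifferential calculus
& Projection onto the constraint set in \(L^2\)\\
\addlinespace
\citet{aarset2024}, Theorem~3
& Convexity and smoothness assumed; optimality theorem quoted
& Sorting finitely many candidates\\
\addlinespace
This paper
& Expansion of \(DN^{-1}D\)
& Quantile rule and the sign of a product\\
\bottomrule
\end{tabularx}
\end{table}

\section{Two-stage acquisition and oracle risk}
\label{sec:adaptive}

Because \(\Phi\) involves unknown parameters, \citet{sm2026b} also study a
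design chosen from a pilot sample. We recall their conditions. As they do, we
take all suprema and selected designs to be measurable.

\subsection{Pilot selection and estimator conditions}

Let \(\D\) be a nonempty class of feasible designs whose information matrices
have all eigenvalues at least \(\kappa>0\), and put
\(\Phi_\D=\inf_{\D}\Phi\). The pilot generates a sigma-field
\(\mathcal F_{0,n}\), which determines an estimated criterion \(\widehat\Phi_n\)
and a design \(\widehat a_n\in\D\). Suppose that
\begin{equation}
\widehat\Phi_n(\widehat a_n)\leq\inf_{\D}\widehat\Phi_n+\varepsilon_n,
\qquad 0\leq\varepsilon_n=o_p(1),
\qquad \Delta_n:=\sup_{\D}|\widehat\Phi_n-\Phi|=o_p(1).
\label{eq:selection}
\end{equation}

Let \(\widehat\phi_{n,a}\) be a measurable function of \(a\) and the
second-stage records \(O_1,\ldots,O_n\). Its classifier component
\(\widehat\theta_{n,a}\) takes values in the parameter space. Write \(E_a\) for
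expectation when these records are independent with law \(P_a\). The conditions
for the risk expansion are as follows.
\begin{enumerate}
\item[(C1)] Given \(\mathcal F_{0,n}\), the second-stage records are independent
with law \(P_{\widehat a_n}\).
\item[(C2)] For \(a\in\D\), \(E_aS=0\) and \(E_a(SS^\top)=\I(a)\).
\item[(C3)] With \(W_{n,a}=\I(a)^{-1}n^{-1/2}\sum_{i=1}^nS(O_i)\),
\[
\sqrt n(\widehat\phi_{n,a}-\phi_0)=W_{n,a}+\zeta_{n,a},
\qquad \sup_{a\in\D}E_a\|\zeta_{n,a}\|^2\longrightarrow0.
\]
\item[(C4)] For some \(\delta>0\) and \(n_0\),
\(\sup_{n\geq n_0}\sup_{a\in\D}
E_a\|\sqrt n(\widehat\theta_{n,a}-\theta_0)\|^{2+\delta}<\infty\).
\end{enumerate}

\subsection{Oracle value and the moment condition}

The next result is Theorem~6.1 of \citet{sm2026b}, without the requirement that
\(\Phi_\D\) be attained.

\begin{theorem}
\label{thm:adaptive}
Under \eqref{eq:selection},
\begin{equation}
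0\leq\Phi(\widehat a_n)-\Phi_\D\leq2\Delta_n+\varepsilon_n=o_p(1).
\label{eq:value}
\end{equation}
If \eqref{eq:risk} and \textup{(C1)--(C4)} also hold, then
\begin{equation}
E\{\Risk(\widehat\theta_{n,\widehat a_n})-\Risk^*\mid\mathcal F_{0,n}\}
=\frac{\Phi(\widehat a_n)}{2n}+r_n,
\qquad E|r_n|=o(n^{-1}),
\label{eq:conditional}
\end{equation}
and
\begin{equation}
E\{\Risk(\widehat\theta_{n,\widehat a_n})\}-\Risk^*
=\frac{\Phi_\D}{2n}+o(n^{-1}).
\label{eq:unconditional}
\end{equation}
\end{theorem}

We prove this in Supplementary Section~\ref{supp:adaptive}.

The original proof establishes convergence of second-moment matrices, extracts
their classifier blocks, and bounds the risk remainder separately inside and
outside a ball. We replace these steps by the triangle inequality in \(L^2\) and
one application of H\"older's inequality. The comparison \eqref{eq:value} and
the conditioning on the pilot follow the original. Condition (C4) then enters at
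a single point, where it can be avoided.

\begin{proposition}
\label{prop:moment}
Theorem~\ref{thm:adaptive} remains true if \textup{(C4)} is deleted.
\end{proposition}

Supplementary Section~\ref{supp:moment} supplies the additional step.

The reason is that every \(P_a\) is at most twice the law obtained by querying
with constant probability \(1/2\). A single distribution therefore controls the
tails of the score under all designs.

\section{Discussion and conclusions}
\label{sec:discussion}

Both directions of the threshold theorem come from the square in
\eqref{eq:identity}. Its sign shows that a threshold design cannot be improved.
Its quadratic size shows that every other feasible design can be improved by
moving toward the units that it ranks highest. The abstention model enters only
through the positive semidefinite matrix \(K(y)\), so the argument applies
equally when all queries are answered.

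The economy of the proof depends on the trace-inverse form of \(\Phi\). The
general equivalence theorems cited in Section~\ref{sec:introduction} cover
criteria to which \eqref{eq:identity} does not apply. Like the original theorem,
Theorem~\ref{thm:threshold} characterizes optimal designs without asserting that
one exists.

For two-stage acquisition, no moment beyond the second is required. Uniform
consistency of the estimated criterion and the linearization (C3) remain
assumptions. Sequential selection from a finite pool generally violates (C1) and
is not covered.

\clearpage
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:identity}}
\label{supp:identity}

Multiplying out \((N-M)N^{-1}(N-M)\) gives \(DN^{-1}D=D-M+MN^{-1}M\).
Multiplication by \(M^{-1}\) on both sides turns this into
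\[
N^{-1}-M^{-1}=-M^{-1}DM^{-1}+M^{-1}DN^{-1}DM^{-1}.
\]
Multiply by \(H\) and take traces. Since \(D=E\{(b-a)K\}\), the first term on the
right becomes \(E\{(a-b)\psi_a\}\). The second becomes the squared norm in
\eqref{eq:identity}. Subtracting \(\lambda\) from \(\psi_a\) changes nothing,
because \(E(a-b)=0\).
\hfill\(\square\)

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{supp:threshold}

\paragraph{Sufficiency.}
Suppose that \eqref{eq:threshold} holds, and let \(b\) be feasible. Since
\(0\leq b\leq1\), we have \((a-b)(\psi_a-\lambda)\geq0\) almost surely. Both
terms in \eqref{eq:identity} are nonnegative, so \(\Phi(b)\geq\Phi(a)\).

\paragraph{Necessity.}
Let \(a\) be optimal, and let \(\lambda\) be a \((1-\rho)\)-quantile of
\(\psi_a(Y)\), so that
\(\Pr(\psi_a>\lambda)\leq\rho\leq\Pr(\psi_a\geq\lambda)\). For some
\(\gamma\in[0,1]\), the design
\[
c=\mathbf 1\{\psi_a>\lambda\}+\gamma\,\mathbf 1\{\psi_a=\lambda\}
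\]
therefore has mean \(\rho\). For \(0<t\leq1/2\), take \(b=a+t(c-a)\). This design
has mean \(\rho\) and information \(N=(1-t)M+t\I(c)\succeq M/2\). Hence \(b\) is
feasible and \(N^{-1/2}\) is bounded uniformly in \(t\), even if \(\I(c)\) is
singular. As \(D=t\{\I(c)-M\}\), identity \eqref{eq:identity} gives
\[
0\leq\Phi(b)-\Phi(a)\leq-t\,E\{(c-a)(\psi_a-\lambda)\}+Ct^2,
\]
with \(C\) independent of \(t\). Since \(t\) can be arbitrarily small, the
expectation is at most zero. Its integrand is nonnegative by the definition of
\(c\), and so vanishes almost surely. Thus \(a=c\) almost surely on
\(\{\psi_a\neq\lambda\}\), which is \eqref{eq:threshold}.
\hfill\(\square\)

\subsection{Proof of Theorem~\ref{thm:adaptive}}
\label{supp:adaptive}

By \eqref{eq:selection},
\[
\Phi_\D\leq\Phi(\widehat a_n)
\leq\inf_{\D}\widehat\Phi_n+\varepsilon_n+\Delta_n
\leq\Phi_\D+\varepsilon_n+2\Delta_n,
\]
which is \eqref{eq:value}.

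Put \(g_n(a)=E_a\Risk(\widehat\theta_{n,a})-\Risk^*\). It is enough to show that
\begin{equation}
\sup_{a\in\D}|2ng_n(a)-\Phi(a)|\longrightarrow0.
\label{eq:uniform}
\end{equation}
Indeed, by (C1) the conditional expectation in \eqref{eq:conditional} equals
\(g_n(\widehat a_n)\), so \eqref{eq:uniform} gives \eqref{eq:conditional}. Since
\(0\leq\Phi\leq\tr(H)/\kappa\) on \(\D\), bounded convergence and
\eqref{eq:value} then give \eqref{eq:unconditional}.

We prove \eqref{eq:uniform} by checking convergence along an arbitrary
deterministic sequence \(a=a_n\) in \(\D\). Drop the subscripts on \(W\) and
\(\zeta\), and let \(e=\widehat\theta_{n,a}-\theta_0\). Define \(\omega\) by
\(\omega(0)=0\) and
\[
2\{\Risk(\theta_0+x)-\Risk^*\}=x^\top H_Rx+\omega(x)\|x\|^2.
\]
By \eqref{eq:risk}, \(\omega(x)\to0\) as \(x\to0\). Also
\(|\omega(x)|\leq2\|x\|^{-2}+\|H_R\|\), so \(\omega\) is bounded. By (C3),
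\begin{equation}
2ng_n(a)=E_a\|H^{1/2}(W+\zeta)\|^2+E_a\{\omega(e)\|\sqrt n\,e\|^2\}.
\label{eq:split}
\end{equation}

Condition (C2) gives \(E_a(WW^\top)=\I(a)^{-1}\). Thus \(W\) is bounded in
\(L^2\) and \(E_a\|H^{1/2}W\|^2=\Phi(a)\). Since \(\zeta\to0\) in \(L^2\), the
triangle inequality shows that the first term in \eqref{eq:split} is
\(\Phi(a)+o(1)\).

Next, \(\|e\|\leq\|W+\zeta\|/\sqrt n\to0\) in probability. By bounded
convergence, \(\omega(e)\to0\) in \(L^p\) for every finite \(p\). H\"older's
inequality and (C4) now give
\begin{equation}
E_a\{|\omega(e)|\,\|\sqrt n\,e\|^2\}
\leq\|\omega(e)\|_{L^{1+2/\delta}}\,\|\sqrt n\,e\|_{L^{2+\delta}}^2
\longrightarrow0.
\label{eq:holder}
\end{equation}
This proves \eqref{eq:uniform}.
\hfill\(\square\)

\subsection{Proof of Proposition~\ref{prop:moment}}
\label{supp:moment}

Condition (C4) was used only in \eqref{eq:holder}. Since \(\omega\) is bounded,
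\(\zeta\to0\) in \(L^2\), and \(\|\sqrt n\,e\|^2\leq2\|W\|^2+2\|\zeta\|^2\), it
suffices to prove that \(E_a\{|\omega(e)|\,\|W\|^2\}\to0\).

Write \(S_i=S(O_i)\) and \(m=\tr(\I_Y+EK)\). For every \(L>0\),
\[
\kappa^2\|W\|^2
\leq\frac1n\Bigl\|\sum_{i=1}^nS_i\Bigr\|^2
\leq L+\frac1n\sum_{i=1}^n(\|S_i\|^2-L)_++V,
\qquad V=\frac2n\sum_{i<j}S_i^\top S_j.
\]
The \(S_i\) are independent and centered, so the summands of \(V\) are orthogonal
in \(L^2\), as in the usual variance calculation for a degenerate
\(U\)-statistic \citep{hoeffding1948}. Hence
\(E_aV^2\leq2(E_a\|S\|^2)^2\leq2m^2\).

Let \(P_{1/2}\) be the law under the constant design \(1/2\). The density of
\(P_a\) with respect to \(P_{1/2}\) is \(2a(Y)\) when \(A=1\) and \(2\{1-a(Y)\}\)
when \(A=0\), so it is at most \(2\). Together with the Cauchy--Schwarz
inequality, this gives
\[
\kappa^2E_a\{|\omega(e)|\,\|W\|^2\}
\leq(L+\sqrt2\,m)\,\|\omega(e)\|_{L^2}
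+2\sup|\omega|\;E_{1/2}(\|S\|^2-L)_+.
\]
For fixed \(L\), the first term tends to zero as \(n\to\infty\). The second does
not depend on \(n\). Under \(P_{1/2}\), the second moments of the three summands
in \eqref{eq:score} add up to \(\tr(\I_Y+EK/2)<\infty\). Thus
\(E_{1/2}\|S\|^2<\infty\), and the second term tends to zero as \(L\to\infty\).
\hfill\(\square\)

\end{document}
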